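# Convergence of the BFGS method on curved ridges without eigenvalue assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebken proved that quasi-Newton iterates started near a nondegenerate minimizer of a piecewise differentiable function have a critical limit, provided that they converge and that the quasi-Newton matrices follow a prescribed spectral pattern. We remove all of these assumptions on the run for the BFGS method applied to a maximum of two smooth convex functions whose ridge has definite curvature. In every dimension, for every initial matrix and every choice of Wolfe steps, the method converges locally to the minimizer. The convergence is R-linear if the step lengths stay away from zero. For Gebken's full class of functions, we replace the spectral assumptions by the condition that the step lengths dominate the squared distance to the limit, and we show that this threshold is sharp.

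**Keywords:** Nonsmooth optimization, quasi-Newton, BFGS

## 1 Introduction

Quasi-Newton methods learn curvature from differences of gradients. For smooth convex functions, Powell [7] proved that the BFGS method with a Wolfe line search converges. His argument needs a bound on gradient differences that fails across a kink. Nevertheless, the method performs well on nonsmooth problems, and Lewis and Overton asked for an explanation ([4], Challenge 7.1).

The first answers concerned special functions, such as the Euclidean norm [3, 4] and maxima of two affine functions [5, 9]. Gebken ([2], Theorem 1) treated piecewise differentiable functions near a nondegenerate minimizer. He proved criticality of the limit under a list of assumptions, (B1) below, which includes convergence of the iterates and the asymptotic behavior of the eigenvalues.

The strongest unconditional results we know of are due to Xie [8]. They cover convex functions that are smooth plus positively homogeneous, convex functions that are smooth on the cells of a polyhedral partition, and nondegenerate maxima of smooth functions of *two* variables. Xie also gives an abstract convergence criterion in $\mathbb R^n$, and planar counterexamples with four pieces, which lie outside Gebken's class. To our knowledge, no unconditional local theorem is available for an open class of maxima with curved ridges in dimension $n\ge3$.

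We prove three results.

- **Theorem 1.** Let $f=\max\{f_1,f_2\}$ with convex $C^2$ pieces have a nondegenerate minimizer at which the ridge $\{f_1=f_2\}$ has definite curvature. Then every BFGS run started nearby converges to it. No part of (B1) is assumed, and $n$ is arbitrary. If the step lengths $t_k$ are bounded below, the rate is R-linear.
- **Theorem 2.** For any number of possibly nonconvex pieces, the limit $\bar x$ in Gebken's setting is critical if $\varepsilon_k^2/t_k\to0$, where $\varepsilon_k=\|x_k-\bar x\|+\|x_{k+1}-\bar x\|$.
- **Theorem 3.** Boundedness of $\varepsilon_k^2/t_k$ is not sufficient. The same construction shows that the curvature condition in Theorem 1 cannot simply be omitted.

We follow the strategy of [8]: a certain sum always grows superlinearly (Lemma 1), whereas failure to converge would make it grow linearly. The new ingredient is the quantity that yields the linear bound. It is a weighted *difference* of Powell's trace and Xie's radial energy, centered at a ball that touches the ridge from its convex side, as in Blaschke's rolling theorem. This difference has no sign in general, but it is nonnegative when a step passes through the touching point.

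Section 2 collects the basics. Section 3 proves Theorem 1, Section 4 proves Theorems 2 and 3, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Quasi-Newton methods

Fix $0<c_1<c_2<1$, a point $x_0$ at which $f:\mathbb R^n\to\mathbb R$ is differentiable, and a symmetric matrix $H_0\succ0$. As long as $g_k=\nabla f(x_k)\ne0$, a quasi-Newton method sets $s_k=-t_kH_kg_k$ and $x_{k+1}=x_k+s_k$. Here $t_k>0$ is any *Wolfe step*: $f$ is differentiable at $x_{k+1}$, and

$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,s_k\rangle,\tag{W1}$$

$$\langle g_{k+1},s_k\rangle\ge c_2\langle g_k,s_k\rangle.\tag{W2}$$

The next matrix $H_{k+1}\succ0$ satisfies $H_{k+1}y_k=s_k$, where $y_k=g_{k+1}-g_k$. We write

$$q_k=g_k^\top H_kg_k,\qquad a_k=-\langle g_k,s_k\rangle=t_kq_k,\qquad b_k=\langle y_k,s_k\rangle\ge(1-c_2)t_kq_k.\tag{1}$$

In terms of $B_k=H_k^{-1}$, the *BFGS update* ([6], Chapter 6) is

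$$\tilde B_k=B_k-\frac{g_kg_k^\top}{q_k},\qquad B_{k+1}=\tilde B_k+\frac{y_ky_k^\top}{b_k}.\tag{2}$$

It satisfies $\tilde B_k\succeq0$, $\tilde B_ks_k=0$ and $\det B_{k+1}=(b_kq_k/a_k^2)\det B_k$.

For $o\in\mathbb R^n$ let $P_k(o)=(x_k-o)^\top B_k(x_k-o)$. Since $\tilde B_ks_k=0$, every $x$ on the segment $[x_k,x_{k+1}]$ satisfies

$$P_k(o)-\frac{\langle g_k,x_k-o\rangle^2}{q_k}=(x-o)^\top\tilde B_k(x-o)=P_{k+1}(o)-\frac{\langle y_k,x_{k+1}-o\rangle^2}{b_k}.\tag{3}$$

This is the energy identity of [8], Lemma 2. The following lemma is a quantitative form of [8], Theorem 2.

**Lemma 1.** *Consider an infinite BFGS run with $(g_k)$ bounded and $(f(x_k))$ bounded below. There are $C,c>0$ such that for each $k>n$ there is a set $J_k\subset\{0,\dots,k-1\}$ of $k-n$ indices with*

$$\prod_{j<k}q_j\le C^k\prod_{j\in J_k}a_j,\qquad\text{and}\qquad\sum_{j<k}\frac1{q_j}\ge ck^2.$$

*Proof.* By (W1), $A=\sum_ja_j$ is finite. Let $J_k$ omit the indices of the $n$ smallest $a_j$ with $j<k$. By (2),

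$$B_k\preceq B_0+\sum_{j<k}y_jy_j^\top/b_j.$$

The right side is a sum of $n+k$ rank-one matrices. The $n$ that come from $B_0$ have fixed traces, and the others have traces $O(1/a_j)$. As $a_j\le A$, the Cauchy–Binet formula and Hadamard's inequality give

$$\det B_k\le C'\binom{n+k}{n}\prod_{j<k,\ j\notin J_k}\frac1{a_j}.$$

On the other hand, (1) gives $\det B_k\ge(1-c_2)^k\det B_0\prod_{j<k}(q_j/a_j)$. This proves the first claim.

By the AM–GM inequality, $\prod_{j\in J_k}a_j\le(A/(k-n))^{k-n}$. Hence the geometric mean of $q_0,\dots,q_{k-1}$ is $O(1/k)$. Applying AM–GM to the reciprocals gives the second claim. ∎

### 2.2 Piecewise differentiable functions

We use the setting of [2].

**Assumption (A1).** The function $f$ is continuous and $f(x)\in\{f_i(x):i\in I\}$ for all $x$, where $I=\{1,\dots,m\}$ and the $f_i$ have locally Lipschitz gradients.

Let $I_e(x)$ be the set of $i$ with $x\in\operatorname{cl}\operatorname{int}\{f=f_i\}$. The Clarke subdifferential is $\partial f(x)=\operatorname{conv}\{\nabla f_i(x):i\in I_e(x)\}$, and $x$ is *critical* if $0\in\partial f(x)$. Where $f$ is differentiable, the set $I_g(x)=\{i\in I_e(x):\nabla f_i(x)=\nabla f(x)\}$ is nonempty (see [2], Section 2.2).

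**Assumption (A2).** (A1) holds, $f$ has a unique global minimizer $x^*$, and some sublevel set above the minimal value is bounded. The vectors $\nabla f_i(x^*)$, $i\in I$, are affinely independent, and $\sum_i\alpha_i\nabla f_i(x^*)=0$ for weights $\alpha_i>0$ with sum $1$.

**Behavior (B1).**

- (B1.1) The run is infinite.
- (B1.2) It has a limit $\bar x$.
- (B1.3) Each $i\in I$ belongs to infinitely many $I_g(x_k)$.
- (B1.4) With $\mathcal N=\operatorname{span}\{\nabla f_i(\bar x)-\nabla f_{i'}(\bar x):i,i'\in I\}$, the largest $n-\dim\mathcal N$ eigenvalues of $H_k$ stay in a compact subset of $(0,\infty)$.
- (B1.5) $H_kv\to0$ for all $v\in\mathcal N$.

Theorem 1 of [2] states that (A2) and (B1) imply criticality of $\bar x$ when $x_0$ is close to $x^*$.

## 3 Convergence on curved ridges

In this section we dispense with (B1) for the following functions.

**Assumption (A3).** $f=\max\{f_1,f_2\}$ with convex $C^2$ functions $f_1,f_2$ on $\mathbb R^n$. For $h=f_1-f_2$ there is a point $x^*$ such that:

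1. $h(x^*)=0$ and $\nabla h(x^*)\neq0$;
2. $\alpha_1\nabla f_1(x^*)+\alpha_2\nabla f_2(x^*)=0$ for some $\alpha_1,\alpha_2>0$ with sum $1$;
3. $\nabla^2h(x^*)$ is positive definite on $\nabla h(x^*)^\perp$.

The negative definite case is obtained by exchanging $f_1$ and $f_2$. A standard example is the exact penalty function $f_0+\mu\max\{0,c\}$ of a convex $C^2$ program with one regular, strongly convex constraint whose multiplier lies in $(0,\mu)$.

For large $\lambda$, the function $\varphi=h+\lambda h^2/2$ has a positive definite Hessian at $x^*$. The BFGS method and the Wolfe conditions are invariant under linear changes of variables, and $H_0$ is arbitrary. We may therefore assume

$$\nabla^2\varphi(x^*)=\mathbf I.$$

Define

$$\mathcal L=\alpha_1f_1+\alpha_2f_2,\qquad\Delta(x)=f(x)-f(x^*),\qquad\pi(x)=\operatorname{dist}(\nabla\mathcal L(x),\mathbb R\nabla h(x)).$$

Then $f_1=\mathcal L+\alpha_2h$ and $f_2=\mathcal L-\alpha_1h$. In particular, $\pi(x)$ is also the distance of each $\nabla f_i(x)$ from $\mathbb R\nabla h(x)$.

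Up to the statement of Theorem 1, $C$ and $c$ denote positive constants that depend only on $f,c_1,c_2$. The same holds for the constants in $\lesssim$ throughout this section. Constants in $O(k)$ may depend on the run.

**Lemma 2.** *On a sufficiently small closed ball $V_0$ around $x^*$, the gradients of $h,f_1,f_2$ do not vanish, $\nabla^2f_1+\nabla f_1\nabla f_1^\top\succ0$, and*

$$\|x-x^*\|^2+|h(x)|\ \lesssim\ \Delta(x)\ \lesssim\ \pi(x)^2+|h(x)|.\tag{4}$$

*Proof.* At $x^*$ we have $\nabla f_1=\alpha_2\nabla h$ and $\nabla f_2=-\alpha_1\nabla h$. The Hessians of $f_1=f_2+h$ and $\mathcal L=f_2+\alpha_1h$ at $x^*$ are positive semidefinite, and positive definite on $\nabla h(x^*)^\perp$. This gives the first two claims. It also shows that $\mathcal L+h^2/2$ has zero gradient and positive definite Hessian at $x^*$.

Put $e=x-x^*$. Both terms in

$$\Delta=(\mathcal L-f(x^*))+\max\{\alpha_2h,-\alpha_1h\}$$

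are nonnegative. Hence $|h|\lesssim\Delta$ and $\|e\|^2\lesssim\mathcal L-f(x^*)+h^2/2\lesssim\Delta$. The same decomposition gives $\Delta\lesssim\|e\|^2+|h|$.

Write $\nabla\mathcal L(x)=\beta\nabla h(x)+w$ with $\|w\|=\pi(x)$ and $|\beta|\lesssim\|e\|$. Since $|\langle\nabla h(x),e\rangle|\lesssim|h|+\|e\|^2$, we get

$$\|e\|^2\lesssim\langle\nabla(\mathcal L+h^2/2)(x),e\rangle\lesssim\pi\|e\|+|h|+\|e\|^3.$$

On a small ball this yields $\|e\|^2\lesssim\pi^2+|h|$. ∎

By (4) and convexity, the sublevel sets of $f$ shrink to $\{x^*\}$, so (A3) implies (A2). We shrink $V_0$ so that on it $|\lambda h|\le\frac12$ and $\nabla^2\varphi\succ0$, and so that $\operatorname{diam}V_0\le\frac14\min_{V_0}\|\nabla h\|$. In $V_0$, the function $f$ fails to be differentiable exactly on the *ridge* $\{h=0\}$.

For $\sigma\in(0,\frac12]$, let $V_\sigma\subset V_0$ be a closed ball around $x^*$ on which $\|\nabla^2\varphi-\mathbf I\|\le\sigma/2$. For a ridge point $z\in V_\sigma$ put

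$$o=z-(1-\sigma)\nabla h(z),\qquad\rho=\|z-o\|,\qquad E_z(x,g)=\rho^2\|g\|^2-\langle g,x-o\rangle^2.$$

Thus $E_z(x,g)>0$ exactly when the hyperplane through $x$ with normal $g$ cuts the open ball with center $o$ and radius $\rho$. The next lemma shows that tangent planes of the ridge miss this ball, while tangent planes of level sets near the ridge cut it.

**Lemma 3.** *There are $\sigma_0,\eta>0$ such that the following holds, with constants independent of $\sigma\le\sigma_0$. Let $z,\xi\in V_\sigma$ be ridge points, let $x\in V_\sigma$, and let $g\in\{\nabla f_1(x),\nabla f_2(x)\}$.*

- *(a) $E_z(\xi,\pm\nabla h(\xi)+r)\le C\|r\|^2$ for all $r\in\mathbb R^n$.*
- *(b) If $f(z)\le f(x)$ and $h(x)\le\eta\Delta(x)$, then $E_z(x,g)\ge c\Delta(x)$.*
- *(c) $E_z(x,g)\ge-C\sigma\|\xi-z\|^2-C|\langle g,x-\xi\rangle|$.*

*Proof.* For $x\in V_\sigma$ put $d=x-z$ and $u=x-o$. The norm of $u$ is bounded above and away from zero. Since $\varphi(z)=0$ and $\nabla\varphi(z)=\nabla h(z)$, Taylor's theorem gives

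$$\tfrac\sigma2\|d\|^2\le\|u\|^2-\rho^2-2(1-\sigma)\varphi(x)\le\tfrac{3\sigma}2\|d\|^2,\tag{5}$$

as well as $\|u-(1-\sigma)\nabla\varphi(x)\|\le\frac{3\sigma}2\|d\|$. So the angle between the lines $\mathbb Ru$ and $\mathbb R\nabla h(x)$ is at most $C\sigma\|d\|$. Moreover, every vector $w$ satisfies

$$E_z(x,w)=\|u\|^2\operatorname{dist}(w,\mathbb Ru)^2-(\|u\|^2-\rho^2)\|w\|^2.\tag{6}$$

(a) Apply (5) and (6) at $x=\xi$, where $\varphi=0$. The quantity in question is at most

$$C(\sigma^2\|d\|^2+\|r\|^2)-\tfrac\sigma2\|d\|^2\left(\tfrac12\|\nabla h(\xi)\|^2-\|r\|^2\right).$$

For small $\sigma$, the terms without $r$ have a nonpositive sum.

(b) By (4), $\|d\|^2\lesssim\Delta(x)$. The angle bound gives $\operatorname{dist}(g,\mathbb Ru)^2\ge\pi(x)^2/2-C\sigma^2\|d\|^2$. The functions $\varphi$ and $h$ have the same sign and comparable size. So (5) and (6) yield

$$E_z(x,g)\ge c(\pi(x)^2+|h(x)|)-C\max\{h(x),0\}-C\sigma\Delta(x).$$

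Now use (4), and take $\eta$ and $\sigma_0$ small.

(c) By (5) and (6), $E_z(\xi,g)\ge-C\sigma\|\xi-z\|^2$. It remains to note that

$$E_z(\xi,w)-E_z(x,w)=\langle w,x-\xi\rangle\langle w,x+\xi-2o\rangle\quad\text{for all }w.\tag{7}$$

∎

Now consider a BFGS run, and write $\Delta_k=\Delta(x_k)$. We call $k$ a *crossing* if $h(x_k)h(x_{k+1})<0$. In that case $\xi_k$ denotes the first ridge point on the segment from $x_k$ to $x_{k+1}$. By convexity, $f(\xi_k)\le f(x_k)$.

**Lemma 4.** *Let $h(x_0)\ne0$ and $\{f\le f(x_0)\}\subset V_0$. Then a Wolfe step exists in every iteration, and there are infinitely many crossings. If $k$ is not a crossing, then $\|y_k\|^2\lesssim b_k$. If $k$ is a crossing, then*

$$y_k=\pm\nabla h(\xi_k)+r_k,\qquad\|r_k\|^2\lesssim b_k,\qquad|h(x_k)|\le b_k\lesssim\Delta_k.$$

*Proof.* The convex function $t\mapsto f(x_k-tH_kg_k)-f(x_k)+c_1tq_k$ decreases initially and tends to $+\infty$. It is therefore negative and increasing on some open interval. The corresponding points lie in $V_0$. At most two of them lie on the ridge, because $\varphi$ is strictly convex, and all others give Wolfe steps.

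If $k$ is not a crossing, then $y_k=Gs_k$ for an averaged Hessian $0\preceq G\preceq C\mathbf I$. Hence $\|y_k\|^2\le Cb_k$.

Let $k$ be a crossing from piece $i$ to piece $i'$. Splitting the segment at $\xi_k$ gives

$$y_k=\nabla(f_{i'}-f_i)(\xi_k)+Gs_k,\qquad0\preceq G\preceq C\mathbf I.$$

Since $\xi_k$ is the first zero of $f_{i'}-f_i$, the first summand has a nonnegative inner product with $s_k$. So $r_k=Gs_k$ satisfies $\|r_k\|^2\le Cs_k^\top Gs_k\le Cb_k$. Also, by (4),

$$b_k\lesssim|h(x_{k+1})-h(x_k)|+\|s_k\|^2\lesssim\Delta_k.$$

By convexity,

$$f_{i'}(x_k)\ge f(x_{k+1})-\langle g_{k+1},s_k\rangle\ge f(x_k)-b_k,$$

which says that $|h(x_k)|\le b_k$.

Finally, $\|g_k\|$ is bounded away from zero. If there were only finitely many crossings, taking traces in (2) would give $\sum_{j<k}1/q_j=O(k)$, contrary to Lemma 1. ∎

After discarding finitely many iterates, we may assume that $0$ is a crossing. For $j\ge1$, let $j^-$ be the last crossing strictly before $j$, and put

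$$\omega_j=\Delta_{j^-},\qquad\ell_j=\langle g_j,x_j-\xi_{j^-}\rangle.$$

The sequence $(\omega_j)$ is nonincreasing and $\omega_j\ge\Delta_j$. We call $j\geq1$ *far* if $h(x_j)>\eta\Delta_j$, and *near* otherwise.

**Lemma 5.** *Let $\sigma\le\sigma_0$ and $\{f\le f(x_0)\}\subset V_\sigma$. For every $k\ge1$,*

$$\sum_{j=1}^k\frac{\ell_j^2}{\omega_jq_j}\lesssim k.\tag{8}$$

*If $k$ is a crossing, then also*

$$\sum_{j\le k\text{ near}}\frac{\Delta_j}{q_j}\ \lesssim\ \operatorname{tr}B_1+k+\sum_{j\le k\text{ far}}\frac{\sigma\omega_j+|\ell_j|}{q_j}.\tag{9}$$

*Proof.* **Part 1.** Let $i$ be a crossing, and apply (3) with center $\xi_i$. The vector $x_{i+1}-\xi_i$ is a fraction of $s_i$, so the secant equation gives $P_{i+1}(\xi_i)\le b_i\lesssim\Delta_i$. Each later non-crossing $j$ satisfies

$$\langle y_j,x_{j+1}-\xi_i\rangle^2/b_j\lesssim\|x_{j+1}-\xi_i\|^2\lesssim\Delta_i.$$

The middle term of (3) is nonnegative. Summing (3), we obtain $\sum_{j=i+1}^{l}\ell_j^2/q_j\lesssim(l-i)\Delta_i$ whenever $l^-=i$. Dividing by $\Delta_i$ and adding over the crossings $i<k$ proves (8).

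**Part 2.** Let $k$ be a crossing. Take $z=\xi_k$ with its associated $o$ and $\rho$, and set

$$\mathcal E_j=\rho^2\operatorname{tr}B_j-P_j(o).$$

By (2) and (3),

$$\mathcal E_{j+1}=\mathcal E_j-\frac{E_z(x_j,g_j)}{q_j}+\frac{E_z(x_{j+1},y_j)}{b_j}.$$

Since $z\in[x_k,x_{k+1}]$, $\|z-o\|=\rho$ and $\tilde B_k\succeq0$, we also have

$$\mathcal E_k-\frac{E_z(x_k,g_k)}{q_k}=\rho^2\operatorname{tr}\tilde B_k-(z-o)^\top\tilde B_k(z-o)\ge0.$$

Therefore

$$\sum_{j=1}^k\frac{E_z(x_j,g_j)}{q_j}\le\rho^2\operatorname{tr}B_1+\sum_{j=1}^{k-1}\frac{E_z(x_{j+1},y_j)}{b_j}.$$

Each term of the last sum is at most $C$. For a non-crossing, this follows from $\|y_j\|^2\lesssim b_j$. For a crossing we have $0\le\langle y_j,x_{j+1}-\xi_j\rangle\le b_j$, so (7), Lemma 3(a) and Lemma 4 give

$$E_z(x_{j+1},y_j)\le E_z(\xi_j,y_j)+Cb_j\le Cb_j.$$

On the left, $f(z)\le f(x_j)$ for all $j\le k$. Apply Lemma 3(b) to the near indices. Apply Lemma 3(c) with $\xi=\xi_{j^-}$ to the far indices, noting that $\|\xi_{j^-}-z\|^2\lesssim\omega_j$ by (4). This gives (9). ∎

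We can now prove the main result.

**Theorem 1.** *Assume (A3). There is an open neighborhood $U$ of $x^*$ with the following property. For every $x_0\in U$ at which $f$ is differentiable, every $H_0\succ0$ and every choice of Wolfe steps, the BFGS method generates an infinite sequence that visits both pieces infinitely often, and*

$$x_k\to x^*.$$

*If moreover $\inf_kt_k>0$, then $f(x_k)\to f(x^*)$ and $x_k\to x^*$ R-linearly.*

*Proof.* Let $U$ be an open sublevel set of $f$ with $x^*\in U\subset V_{\sigma_0}$. The first assertions follow from Lemma 4.

**Part 1: Convergence.** By (4), it suffices to exclude $\Delta_k\downarrow\Delta_\infty>0$. Suppose that this occurs. We claim that there is $\ell>0$ with $\ell_j\ge\ell$ for all sufficiently large far $j$.

Otherwise, along a subsequence of far indices, $x_j\to x$ and $\xi_{j^-}\to\xi$ with $\langle\nabla f_1(x),\xi-x\rangle\ge0$. We have $h(x)\ge\eta\Delta_\infty>0=h(\xi)$, so $x\ne\xi$. Since $j^-\to\infty$, we also have $f_1(\xi)\le f_1(x)$. By convexity, $f_1$ is then constant on $[x,\xi]$. This contradicts $\nabla^2f_1+\nabla f_1\nabla f_1^\top\succ0$ and proves the claim.

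By the claim and (8), the sums of $1/q_j$ and of $|\ell_j|/q_j$ over far $j\le k$ are $O(k)$. By (9) with $\sigma=\sigma_0$, and since $\Delta_j\ge\Delta_\infty$, the sum of $1/q_j$ over near $j\le k$ is $O(k)$ whenever $k$ is a crossing. There are infinitely many crossings, so this contradicts Lemma 1.

**Part 2: A weighted bound.** Let $t_k\ge\tau$ for all $k$, where $\tau\in(0,1]$. Fix $\sigma\le\sigma_0$, to be chosen below. By Part 1 we may discard finitely many iterates so that Lemma 5 applies with this $\sigma$. Put $S_k=\sum_{j=1}^k\omega_j/q_j$. Since $(\omega_j)$ is nonincreasing and $\operatorname{tr}\tilde B_j\ge0$, (2) gives

$$\omega_j\frac{\|g_j\|^2}{q_j}\le\omega_j\operatorname{tr}B_j-\omega_{j+1}\operatorname{tr}B_{j+1}+\omega_{j+1}\frac{\|y_j\|^2}{b_j}.$$

The last term is bounded for non-crossings. For a crossing, $\omega_{j+1}=\Delta_j$. If the crossing is far, then $b_j\ge h(x_j)>\eta\Delta_j$, so the term is again bounded. If it is near, the term is $\lesssim\Delta_j/(\tau q_j)$ by (1).

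Sum over $1\le j\le k$ and apply (9) at the last crossing that does not exceed $k$. Using $|\ell_j|\le\sigma\omega_j+\ell_j^2/(\sigma\omega_j)$ and (8), we find

$$S_k\lesssim\tau^{-1}\left(\operatorname{tr}B_1+k/\sigma+\sigma S_k\right).$$

The constant is independent of $\sigma$. Taking $\sigma$ to be a small multiple of $\tau$ gives $S_k=O(k)$, and hence $\sum_{j<k}\Delta_j/q_j=O(k)$.

**Part 3: The rate.** By AM–GM and Lemma 1, there is a constant $K$ with $\prod_{j<k}\Delta_j\le K^k\prod_{j\in J_k}a_j$. By (W1), $c_1a_j/\Delta_j\le\log(\Delta_j/\Delta_{j+1})$. Thus

$$\Delta_k^{\,n}\le K^k\prod_{j\in J_k}\frac{a_j}{\Delta_j}\le K^k\left(\frac{\log(\Delta_0/\Delta_k)}{c_1(k-n)}\right)^{k-n}.$$

Suppose that $k^{-1}\log(\Delta_0/\Delta_k)\to0$ along a subsequence. Then the $k$-th root of the left side tends to $1$, while that of the right side tends to $0$, which is impossible. So $\Delta_k\to0$ R-linearly, and (4) gives the same for the iterates. ∎

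## 4 Criticality of the limit

We return to (A2), with any number of pieces and without convexity. For a run with limit $\bar x$, let

$$\varepsilon_k=\|x_k-\bar x\|+\|x_{k+1}-\bar x\|,$$

and let $J$ be the set of indices that belong to infinitely many $I_g(x_k)$.

Case (i) below tests $B_k$ against a direction along which all visited pieces have the same slope, a device also used in [8]. Step lengths bounded away from zero are discussed, within a self-correcting variable-metric framework, in [1], Section 4.1. Case (ii) only shortens Gebken's argument; we include it so that the statement contains his theorem.

**Theorem 2.** *Assume (A2). There is an open neighborhood $U$ of $x^*$ with the following property. If an infinite quasi-Newton run with $x_0\in U$ converges to $\bar x$, then $J=I$ and $\bar x$ is critical, provided that one of the following holds.*

- *(i) The BFGS update is used and $\varepsilon_k^2/t_k\to0$.*
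- *(ii) (B1.4) and (B1.5), with $J$ in place of $I$, hold along some subsequence.*

*Proof.* Let $\mathcal A$ be the affine hull of $\{\nabla f_i(\bar x):i\in J\}$. We first show that $0\in\mathcal A$.

In case (i), suppose not. Then some $v$ satisfies $\langle\nabla f_i(\bar x),v\rangle=1$ for all $i\in J$. Hence $\langle g_k,v\rangle\to1$ and $\langle y_k,v\rangle=O(\varepsilon_k)$. By (1) and (2), for large $k$,

$$v^\top B_{k+1}v-v^\top B_kv\le\frac{-\langle g_k,v\rangle^2+O(\varepsilon_k^2/t_k)}{q_k}\le-\frac1{2q_k}.$$

So $\sum_k1/q_k<\infty$, contrary to Lemma 1.

In case (ii), pass to a further subsequence along which $H_k\to\bar H$, $g_k\to g\in\mathcal A$ and $y_k\to y\in\mathcal N$. Then $\ker\bar H=\mathcal N$. Condition (W2) gives $(1-c_2)g^\top\bar Hg\le-y^\top\bar Hg=0$. Thus $g\in\mathcal N$, and $0\in g+\mathcal N=\mathcal A$.

Now let $M(x)$ be the matrix with columns $(\nabla f_i(x),1)$, $i\in I$. On a neighborhood $V$ of $x^*$ it has full column rank, and $M(x)^+(0,1)$ has positive entries, because this vector equals $\alpha$ at $x^*$. By (A2) we can choose $U$ so that $x_0\in U$ implies $\{f\le f(x_0)\}\subset V$.

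Since $0\in\mathcal A$, the system $M(\bar x)\beta=(0,1)$ has a solution supported in $J$. This solution must be $M(\bar x)^+(0,1)$, so it is positive and $J=I$. Finally, $J\subset I_e(\bar x)$, which gives $0\in\partial f(\bar x)$. ∎

For linearly convergent iterates, condition (i) allows the step lengths to decay at any subexponential rate. We now show that it cannot be weakened to boundedness.

**Theorem 3.** *Let $c_1<\frac12$ and let $p\ge1$ be an integer. There are strongly convex $C^{p,1}$ functions $f_1,f_2$ on $\mathbb R^3$ such that $f=\max\{f_1,f_2\}$ satisfies (A2) with $x^*=0$, and every neighborhood of $0$ contains an infinite BFGS run with a noncritical limit. For $p=1$, each of these runs satisfies $\sup_k\varepsilon_k^2/t_k<\infty$. For $p\ge2$, (A3) holds except that $\nabla^2h(0)=0$.*

*Proof.* We take

$$f_1=\tfrac12\|x\|^2+\langle e_3,x\rangle+\psi_1,\qquad f_2=\tfrac12\|x\|^2-\langle e_3,x\rangle+\psi_2,$$

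and construct small perturbations $\psi_i$ together with a run that converges to $\bar x=(0,r,0)$. The run alternates between long steps and short steps.

Fix $r,\eta\in(0,1]$, and then a small $\delta>0$. In this proof, implied constants may depend on $r,\eta,p$, but not on $\delta$ or on the index $l$.

**Part 1: Geometry.** Put $\theta_l=2^{-l}$ and choose $l_0$ with $\theta_{l_0}\le\delta$. Define

$$Z_l=(r\theta_l,\ r\theta_l\cot\theta_l,\ \eta\theta_l^{p+2}),\qquad\delta_l=\delta\theta_l^{p-1},\qquad L_l=\prod_{j=l_0}^{l+1}\delta_j^{-2},\qquad\Lambda_l=\frac{L_l}{\theta_l^{2p+4}}.$$

Then $Z_l\to\bar x$. The identity $1+\cot\theta\cot\frac\theta2=1/(2\sin^2\frac\theta2)$ shows that the first two coordinates contribute nothing to the following inner product, so

$$\langle Z_{l+1},Z_{l+1}-Z_l\rangle=O(\theta_l^{2p+4}).\tag{10}$$

At *level* $l$, write $\theta=\theta_l$ and $T=\operatorname{diag}(r\theta,r\theta^2,\eta\theta^{p+2})$. Represent displacements $u$ by $T^{-1}u$, gradients $g$ by $Tg$, and matrices $B$ by $TBT$. This preserves $\langle g,u\rangle$ and the BFGS formulas. We write $|\cdot|$ for the norm of the representation and $\|\cdot\|$ for the original norm. Passing to the next level changes $|\cdot|$ by a bounded factor.

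We shall construct errors $\zeta_l$ with $|\zeta_l|\le\delta_l$ at level $l$, and $\zeta_l=0$ for $l\le l_0$. Put

$$X_l=Z_l+\zeta_{l-1}+\zeta_l,\qquad D_l=Z_{l+1}-Z_l-\zeta_{l-1},$$

so that $X_{l+1}=X_l+D_l+\zeta_{l+1}$. At level $l$, and for $-1\le j\le2$, the vector $D_{l+j}$ is represented by $F^jd+O(\delta)$, where

$$F=\operatorname{diag}(\tfrac12,\tfrac14,2^{-p-2}),\qquad d=(-\tfrac12,\tfrac14,2^{-p-2}-1).$$

By the Vandermonde determinant, any three consecutive vectors $F^jd$ are independent. So are the projections of any two consecutive ones onto the first two coordinates.

Hence there is a unique $\nu_l\perp D_l,D_{l+1}$ with third entry $2$. It is known once $\zeta_l$ is known, and we treat it as a gradient. At level $l$:

- $|\nu_j|\asymp\theta^{p+2}$ for $|j-l|\le1$;
- the angle between the lines spanned by $\nu_{l-1}$ and $\nu_l$ is bounded below;
- $|\langle\nu_{l+1},D_l\rangle|\asymp\theta^{p+2}$.

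Also $\|\nu_l-2e_3\|\le C_1\eta\theta^p$, where $C_1$ depends only on $r$ and $p$.

**Part 2: The induction hypothesis.** The iterates will be $Y_{l_0},X_{l_0+1},Y_{l_0+1},\dots$, where $Y_l=X_l+u_l$. The piece $f_2$ will be active at $X_l$ for $l>l_0$, and $f_1$ at $Y_l$. On the ball of radius $r\theta_l/16$ around $Z_l$, both $\psi_i$ are affine, with

$$\psi_2(X_l)=0,\qquad\nabla f_2(X_l)=X_l-e_3+\gamma_le_1,\qquad\nabla f_1(Y_l)=\nabla f_2(X_l)+\nu_l.$$

The constant term of $\psi_1$ is fixed by prescribing $h(Y_l)$, where $h=f_1-f_2$. We maintain

$$|u_l|\le\delta_l^{3/2},\qquad|\gamma_l|\le\delta^{1/2}\theta^p,\qquad0<h(Y_l)\le\delta\theta^{p+1}.$$

We also maintain that the BFGS matrix at $Y_l$ is $B=M+R$, with

$$M=\Lambda_l\nu_l\nu_l^\top+\Lambda_{l-1}\nu_{l-1}\nu_{l-1}^\top,\qquad|R|\le\delta_l^{3/2}L,\qquad L:=L_{l-1}\ge\delta_l^{-2}.$$

At $l=l_0$, take $u_l=0$, $\gamma_l=0$, $h(Y_l)=\delta\theta^{p+1}$ and $R=T^{-2}$. This defines the initial matrix.

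**Part 3: The long step.** The gradient $g=\nabla f_1(Y_l)$ is represented by $r^2\theta^2((1,1,0)+O(\delta^{1/2}))$. Thus $\langle g,D_l\rangle=-r^2\theta^2(\frac14+O(\delta^{1/2}))$.

Let $q=g^\top B^{-1}g$. As $MD_l=0$, the Cauchy–Schwarz inequality gives $\langle g,D_l\rangle^2/q\le D_l^\top RD_l$. Consequently

$$\tilde B=B-gg^\top/q=M+O(\delta_l^{3/2}L).$$

The matrix $M$ has kernel $\mathbb RD_l$, and its other eigenvalues are $\gtrsim L$. So the kernel of $\tilde B$, which is the search line, makes an angle $O(\delta_l^{3/2})$ with $D_l$. The other eigenvalues of $\tilde B$ are also $\gtrsim L$.

We can therefore choose a positive step length such that the step $s$ satisfies $|s-D_l|\lesssim\delta_l^{3/2}$. Put $\zeta_{l+1}=u_l+s-D_l$. This obeys the required bound for small $\delta$, and $Y_l+s=X_{l+1}$.

Now $\nu=\nu_{l+1}$ is determined, and $|\langle\nu,s\rangle|\asymp\theta^{p+2}$. Let

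$$\kappa=\operatorname{sign}\langle\nu,s\rangle\,\frac{\theta^{2-p}}{\delta L},\qquad\text{so that }|\kappa|\le\delta\theta^p.$$

Choose $\gamma_{l+1}$ so that $g'=\nabla f_2(X_{l+1})$ satisfies $\langle g',s\rangle=-\kappa\theta^2$. By (10) and the error bounds, both $\langle X_{l+1},s\rangle$ and $\langle e_3,s\rangle$ are $O(\delta\theta^{p+1})$. Since $|\langle e_1,s\rangle|\asymp\theta$, we get $\gamma_{l+1}=O(\delta\theta^p)$, as required. Hence $g'$ is represented by $r^2\theta^2((\frac12,1,0)+O(\delta^{1/2}))$.

Condition (W2) holds because $\kappa=O(\delta)$. Condition (W1) holds because $c_1<\frac12$ and

$$f_1(Y_l)-f_2(X_{l+1})=\tfrac12\|s\|^2+O(\delta\theta^2)=r^2\theta^2(\tfrac18+O(\delta)).$$

**Part 4: The short step.** Put $y=g'-g$ and $b=\langle y,s\rangle\asymp\theta^2$. The new matrix is $B'=\tilde B+yy^\top/b$.

If $B'x=w$, then $\langle y,x\rangle=\langle w,s\rangle$, and so $|\tilde Bx|\lesssim|w|$. The component of $x$ orthogonal to $s$ is therefore $O(|w|/L)$. Substituting this into $\langle y,x\rangle=\langle w,s\rangle$ gives, at level $l$,

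$$H':=(B')^{-1}=ss^\top/b+O(1/L).\tag{11}$$

Thus $v=-H'g'=(\kappa\theta^2/b)(s+O(\delta))$ and $q'=g'^\top H'g'$ satisfy

$$\langle\nu,v\rangle\asymp\frac{\theta^4}{\delta L},\qquad q'\lesssim\kappa^2\theta^2+\frac{\theta^4}L\lesssim\frac{\theta^4}L.$$

For small $\delta$ we have $\langle\nu,v\rangle\ge q'$. Since the next gradient is $g'+\nu$, this gives (W2). Choose

$$t'=\frac1{\Lambda_{l+1}\langle\nu,v\rangle}\asymp\delta\,\delta_{l+1}^2\delta_{l+2}^2\,\theta^{2p},\qquad u=u_{l+1}=t'v.\tag{12}$$

Then $|u|\lesssim1/L_{l+1}\le\delta_{l+1}^2$, as required.

Moreover, $q'=v^\top B'v\ge\langle y,v\rangle^2/b=\kappa^2\theta^4/b\gtrsim\|v\|^2$. As $t'=O(\delta)$, it follows that $\|u\|^2<(1-c_1)t'q'$. Therefore

$$f_2(Y_{l+1})-f_2(X_{l+1})=-t'q'+\tfrac12\|u\|^2<-c_1t'q',$$

$$h(Y_{l+1})-h(X_{l+1})=\langle\nu-u,u\rangle>0.$$

Choose $h(Y_{l+1})>0$ so small that $h(X_{l+1})<0$, that (W1) holds, and that the bound in Part 2 holds.

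By the choice of $t'$, the next matrix is $B'-g'g'^\top/q'+\Lambda_{l+1}\nu\nu^\top$. We know that $B'=\Lambda_l\nu_l\nu_l^\top+O(L)$. Since $\nu_l\perp D_{l+1}$,

$$\langle g',D_{l+1}\rangle^2/q'\le D_{l+1}^\top B'D_{l+1}\lesssim L.$$

Here $\langle g',D_{l+1}\rangle=-r^2\theta^2(\frac1{16}+O(\delta^{1/2}))$, so $|g'g'^\top/q'|\lesssim L$. The new remainder $R$ is thus $O(L)=O(\delta_{l+1}^2L_l)$. This closes the induction.

**Part 5: The step lengths.** By the inverse form of the BFGS update, the value of $q$ at $Y_{l+1}$ is

$$w^\top H'w+\Lambda_{l+1}\langle g'+\nu,u\rangle^2,\qquad w=g'+\frac{q'}{\langle\nu,v\rangle}\nu.$$

We have $|w|\lesssim\theta^2$ and $0\le\langle g'+\nu,u\rangle\le1/\Lambda_{l+1}$, so this value is $O(\theta^2)$ by (11). Since long steps have $a\asymp\theta^2$, all long steps after the first have $t\gtrsim1$. For $p=1$, (12) gives $t'\asymp\delta^5\theta^2$. Both steps at level $l$ stay within $O(\theta)$ of $\bar x$, so $\varepsilon_k^2/t_k$ is bounded.

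**Part 6: The function.** Multiply the affine functions near $Z_l$ by a rescaled smooth cutoff supported in the ball of radius $r\theta_l/8$. These balls are disjoint. The derivatives of order $j\le p+1$ of the products are bounded by

$$(C_2\eta+O(\delta^{1/2}))\,\theta_l^{p+1-j},$$

where $C_2$ depends only on $r$ and $p$. So their sums over $l$ are $C^{p,1}$ and vanish at $\bar x$ together with their gradients. Choosing first $\eta$ and then $\delta$ small makes their $C^{p,1}$ norms arbitrarily small, and confines their supports to an arbitrarily small ball around $\bar x$.

Do this for $r=2^{-i}$, $i\ge1$, with disjoint supports away from $0$ and with norms of sum at most $\frac12$. Add the results to obtain $\psi_1$ and $\psi_2$. Then $f_1$ and $f_2$ are strongly convex, and the $\psi_i$ vanish at $0$ with their derivatives up to order $p$. This gives the claims about (A2) and (A3). At each limit $\bar x$ we have $\partial f(\bar x)=\bar x+[-1,1]e_3$, which does not contain $0$. ∎

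## 5 Discussion and outlook

Under (A3), the statements (B1.1)–(B1.3) become conclusions, (B1.4) and (B1.5) are not needed, and the limit is the minimizer itself. Under (A2), a convergent BFGS run started near the minimizer can have a noncritical limit only if infinitely many step lengths are $O(\varepsilon_k^2)$, and this order is attained. Several questions remain.

- Theorem 1 is limited to two pieces. Its proof needs a convex side of the ridge. We do not treat nondegenerate indefinite curvature, or points where three pieces meet, without a condition on the run.
- We do not prove (B1.4) or (B1.5), and we obtain a rate only when the step lengths are bounded below.
- Theorem 2 still assumes that the iterates converge.
- The runs in Theorem 3 use specially chosen initial matrices and Wolfe steps. They leave open whether a standard line search with random initialization succeeds almost surely under (A2).
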